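\documentclass[10pt,a4paper,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A short proof of the Kraft inequality\\ for constrained sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Dalai and Leonardi: if a binary code is uniquely decodable for an irreducible Markov source on a finite alphabet, then the matrix built from the codeword lengths and the possible transitions has spectral radius at most one. The proof compares the weight of a set of strings with the weights of some disjoint subsets, and needs only a geometric series and the triangle inequality. Matrix powers, growth estimates and the Perron-Frobenius theorem are all avoided. The same argument yields the known inequality for information lossless finite state encoders and, for stationary Markov sources, the entropy rate bound on the average length.
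\end{abstract}

\section{Introduction}
The Kraft inequality (\cite{kraft}) holds for a prefix-free code for a very plain reason: the codewords describe disjoint events in a sequence of coin tosses. McMillan (\cite{mcmillan}) extended the inequality to all uniquely decodable codes. The usual proof of this extension, due to Karush (\cite{karush}), is of another kind, since it raises the Kraft sum to a large power and estimates the growth of the result.

Dalai and Leonardi (\cite{dl05}) observed that, when some transitions of a Markov source are impossible, a code may violate the Kraft inequality and still distinguish all outputs of the source. Their main theorem says that, for a finite irreducible source, the inequality survives if the Kraft sum is replaced by the spectral radius of a suitable matrix. Their proof combines Karush's method with the Perron-Frobenius theorem. So do the later proof in \cite{dl08} and Merhav's recent proof of the corresponding result for finite state encoders (\cite{merhav}).

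Can this theorem also be explained by disjoint events? We show that it can, provided that the coin tossing is stopped at a random time. The outcome is then a finite string, and finite strings are exactly the objects that unique decodability keeps apart. One only has to look at the first transition of the source. The complete proof is in Section~\ref{sec:main} and depends on no other section and on no cited result. Its classical ingredients are credited in Section~\ref{sec:cons}.

\section{A three symbol example}\label{sec:example}
Toss a fair coin repeatedly, but before every toss stop with probability $1-t$, where $0<t<1$. A binary string $w$ of length $|w|$ is obtained with probability $(1-t)(t/2)^{|w|}$. Thus every string has positive probability, and writing one more bit in front of it multiplies this probability by $t/2$.

Take now the first example of \cite{dl05}. The symbols $A$, $B$, $C$ have codewords $0$, $1$, $01$, and only the transition from $A$ to $B$ is forbidden. Every nonempty binary string encodes exactly one possible sequence, found by reading each occurrence of $01$ as $C$ and the other bits as $A$ or $B$. Let $p_A$, $p_B$, $p_C$ be the probabilities that the random string encodes a sequence starting with $A$, $B$, $C$ respectively. Different second symbols give disjoint events, and so
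\begin{align*}
p_A&\geq (t/2)\,(p_A+p_C),\\
p_B&\geq (t/2)\,(p_A+p_B+p_C),\\
p_C&\geq (t/2)^2(p_A+p_B+p_C).
\end{align*}
As $t\to1$ the coefficients tend to the entries of
\begin{equation*}
\mathbf{Q}=\left[
\begin{array}{ccc}
1/2&0&1/2\\
1/2&1/2&1/2\\
1/4&1/4&1/4
\end{array}\right].
\end{equation*}
The inequalities say that $\mathbf{Q}$ enlarges no entry of a certain positive vector by a factor of more than $t^{-2}$. This leaves no room for an eigenvalue of modulus greater than $t^{-2}$. Note that we had no need to compute the three probabilities, and for this reason the argument works for any code that is uniquely decodable for its source.

\section{Kraft inequality from disjoint sets}\label{sec:main}
Consider a Markov source with symbols $1,\ldots,n$ and transition matrix $\mathbf{P}$, and assign to each symbol $i$ a binary codeword $W_i$ of length $l_i$. A nonempty finite sequence $x_1\cdots x_k$ is \emph{admissible} if $P_{x_rx_{r+1}}>0$ for all $r<k$, and its code is $W_{x_1}\cdots W_{x_k}$. The code is \emph{uniquely decodable for the source} if different finite sequences that the source can produce have different codes. We use only the following consequence.\footnote{If every symbol can start the process, (U) is a special case of the definition. For irreducible $\mathbf{P}$ it holds whatever the initial distribution: one common prefix turns two admissible sequences with the same first symbol into sequences that the source can produce.}
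\begin{itemize}
\item[(U)] Different admissible sequences with the same first symbol have different codes.
\end{itemize}

\begin{teo}[Dalai and Leonardi \cite{dl05}]\label{th:main}
Let $\mathbf{P}$ be an irreducible $n\times n$ stochastic matrix, and let $l_1,\ldots,l_n$ be the lengths of a binary code that is uniquely decodable for a Markov source with transition matrix $\mathbf{P}$. Then the matrix $\mathbf{Q}$ with entries
\begin{equation*}
Q_{ij}=
\begin{cases}
2^{-l_i}&\text{if }P_{ij}>0,\\
0&\text{otherwise}
\end{cases}
\end{equation*}
has spectral radius $\rho(\mathbf{Q})\leq1$.
\end{teo}

\begin{IEEEproof}
Fix $0<t<1$ and give each binary string $w$ the weight $(t/2)^{|w|}$. All strings together weigh $\sum_{r\geq0}t^r<\infty$. Let $\mathcal{L}_i$ be the set of codes of the admissible sequences that start with $i$, and let $g_i$ be its total weight, so that $0<g_i<\infty$.

The sets $\{W_iw: w\in\mathcal{L}_j\}$, one for each $j$ with $P_{ij}>0$, lie in $\mathcal{L}_i$. They are disjoint by (U), as they encode sequences with different second symbols. Hence
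\begin{equation}\label{eq:key}
g_i\geq (t/2)^{l_i}\sum_{j:\,P_{ij}>0}g_j=t^{l_i}\sum_jQ_{ij}g_j .
\end{equation}

Let $\lambda$ be any complex eigenvalue of $\mathbf{Q}$. Scale a corresponding eigenvector $\mathbf{v}$ so that $\max_j|v_j|/g_j=1$, and let $i$ attain the maximum. Then
\begin{equation}\label{eq:eig}
|\lambda|\,g_i=\Big|\sum_jQ_{ij}v_j\Big|\leq\sum_jQ_{ij}g_j\leq t^{-l_i}g_i .
\end{equation}
So $|\lambda|\leq t^{-\max_j l_j}$, and letting $t\to1$ gives $|\lambda|\leq1$.
\end{IEEEproof}

We note that irreducibility served only to obtain (U) for an arbitrary initial distribution. The conclusion therefore holds for every stochastic matrix and every code satisfying (U). For a code alphabet with $D$ letters it is enough to write $D$ in place of $2$.

For an unconstrained source the eigenvector can be dropped as well. Let $\mathcal{L}$ be the set of all concatenations of codewords and let $g$ be its weight. The sets $W_i\mathcal{L}$ are disjoint subsets of $\mathcal{L}$, so that $\sum_i(t/2)^{l_i}g\leq g$. Dividing by $g$ and letting $t\to1$ we have McMillan's theorem.

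\section{Weaker hypotheses and finite state encoders}
The proof in \cite{dl05} only needs to distinguish sequences with the same number of symbols. The proof in \cite{merhav} also lets the decoder know the first and the last state. Neither refinement is lost in the present approach, since we can charge one further factor $t$ for each source symbol.

\begin{teo}[cf.\ {\cite[Th.~1]{merhav}}]\label{th:graph}
Let each edge $e$ of a finite directed multigraph on the vertices $1,\ldots,n$ carry a binary word of length $l_e\geq0$, and let $K_{ij}=\sum_{e:\,i\to j}2^{-l_e}$. Suppose that a path is determined by its first vertex, its last vertex, its number of edges and the concatenation of its words. Then $\rho(\mathbf{K})\leq1$.
\end{teo}

\begin{IEEEproof}
Fix $0<t<1$ and let $m$ be an upper bound for the $l_e$. Give a path with $k\geq0$ edges and concatenated word $w$ the weight $t^k(t/2)^{|w|}$, and let $g_i$ be the total weight of the paths starting at $i$. Such a path is determined by its last vertex, $k$ and $w$, so $1\leq g_i\leq n/(1-t)^2$. Sorting the nonempty paths by their first edge we get
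\begin{equation*}
g_i=1+\sum_j\sum_{e:\,i\to j}t\,(t/2)^{l_e}g_j\geq t^{m+1}\sum_jK_{ij}g_j .
\end{equation*}
As in (\ref{eq:eig}), every eigenvalue of $\mathbf{K}$ has modulus at most $t^{-m-1}$, and we let $t\to1$.
\end{IEEEproof}

Taking one edge for each pair of a state and an input symbol gives the inequality of \cite{merhav} for information lossless encoders. Taking instead an edge $i\to j$ with word $W_i$ whenever $P_{ij}>0$ gives $\mathbf{K}=\mathbf{Q}$. In this case the word of a path ending at $j$, followed by $W_j$, is the code of its sequence of vertices. Thus $\rho(\mathbf{Q})\leq1$ holds even if (U) is required only for sequences with the same number of symbols.

\section{Entropy rate without equipartition}
In \cite{dl05} the lower bound on the average length is a separate result, deduced from the Shannon-McMillan theorem. Here it comes directly from (\ref{eq:key}). Logarithms are in base 2.

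\begin{cor}
Suppose that the code satisfies (U), and let $\mu$ be a stationary distribution of $\mathbf{P}$. Then the entropy rate $\mathcal{H}=-\sum_{i,j}\mu_iP_{ij}\log P_{ij}$ is at most $\sum_i\mu_il_i$.
\end{cor}

\begin{IEEEproof}
Take $t$ and $g_i$ as in the proof of Theorem~\ref{th:main}. By (\ref{eq:key}), for each $i$ the positive numbers $(t/2)^{l_i}g_j/g_i$, with $P_{ij}>0$, have sum at most 1. The nonnegativity of relative entropy then gives
\begin{equation*}
-\sum_jP_{ij}\log P_{ij}\leq l_i\log\frac2t+\log g_i-\sum_jP_{ij}\log g_j .
\end{equation*}
Multiply by $\mu_i$ and sum over $i$. The terms containing $g$ cancel because $\mu\mathbf{P}=\mu$, and it remains to let $t\to1$.
\end{IEEEproof}

For the stationary source we have $H(X_1,\ldots,X_k)=H(X_1)+(k-1)\mathcal{H}$, while the expected length of the code of $k$ symbols is $k\sum_i\mu_il_i$. So the entropy can exceed the expected length by at most $H(X_1)-\sum_i\mu_il_i$, which is the saving made on the first symbol. The first example of \cite{dl05} attains this value for every $k$.

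\section{Some considerations on earlier proofs}\label{sec:cons}
The simplest earlier proofs that we know are those in \cite{dl05}, \cite{dl08} and \cite{merhav}, and they share four steps. A power of the matrix is expanded as a sum over source sequences. The sum is regrouped by code length and bounded by a linear function of the exponent. The Perron-Frobenius theorem is used to bound the same sum from below by an exponential function. Finally the two growth rates are compared. One could avoid the Perron-Frobenius theorem there by applying the triangle inequality to an eigenvector, but the expansion, the regrouping and the comparison would remain. In the proof above their place is taken by one inclusion of sets, which gives (\ref{eq:key}), and by the limit $t\to1$. Source sequences are never counted, and the only sum to be evaluated is a geometric series that depends on neither the code nor the source.

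The ingredients are classical. The proof by disjoint events, or disjoint intervals, is standard for prefix-free codes (see for example \cite{cover}). The weight $g_i$ is the generating series of $\mathcal{L}_i$ evaluated at $t/2$, and the closest earlier idea is McMillan's own proof for unconstrained codes (\cite{mcmillan}). He used the convergence of such a series to exclude zeros of $1-\sum_iz^{l_i}$ from the disc $|z|<1/2$. Our argument can be read as a real variable form of that idea, with one series for each first symbol and an inequality in place of the study of zeros. Generating series are also a basic tool of the algebraic theory of codes (\cite{bpr}), within which B\'eal and Perrin extended the Kraft inequality to sofic constraints (\cite{bp}). Moreover, as is pointed out in \cite{dl08}, the theorem can be derived from Shannon's determinant formula for the capacity of a finite state noiseless channel (\cite{shannon}). That route leaves the work to the proof of the formula.

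On the matrix side, (\ref{eq:eig}) is the usual proof of the weighted row sum bound for eigenvalues, the elementary half of the Collatz-Wielandt formula (\cite[Sec.~8.1]{horn}). Obtaining suitable weights from a convergent sum over paths is a familiar device for nonnegative matrices (\cite{seneta}). The ratios $g_j/g_i$ in the corollary play the role of the eigenvector ratios in the maximum entropy chains of Shannon and Parry (\cite{shannon,parry}). What we contribute is the short argument of Section~\ref{sec:main}, in which unique decodability hands over the weights for the row sum bound in a single step.

\end{document}
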